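# Distance Metric Learning for Unseen Classes: A Phase Transition at Margin $\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many training classes a distance metric needs in order to work on $N$ unseen classes. Let $D=\min(d,\eta R^2)$, where $d$ is the dimension, $\eta$ bounds the trace of the metric and $R$ bounds the data. Suppose that some metric makes squared distances between classes $\lambda$ times larger than squared distances within a class, and that $\ln N\lesssim D\le N$. Up to logarithmic factors, nearest neighbor recognition then needs $DN$ training classes if $1<\lambda<2$, and only $\sqrt{DN}$ if $\lambda>2$. For verification at a false accept rate of order $1/N$, the two answers are $DN$ and $D\sqrt N$. The upper bounds follow from distribution-free inequalities that hold for all metrics at once. The lower bounds hold for every algorithm that outputs a seminorm.

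## 1 Introduction

A learned distance metric is often applied to classes that were absent from its training set. A face recognition system, for example, is trained on $n$ people and then has to tell apart $N$ others, where $N$ may be much larger than $n$. Two tasks are common. In *recognition*, a query is assigned to its nearest neighbor in a gallery. In *verification*, two examples are assigned to one class if their distance is below a threshold.

Jin, Wang and Zhou [8] showed that, under a trace constraint, the pairwise loss of a learned metric generalizes at rate $n^{-1/2}$ in any dimension. They also identified the main obstacle, which is that the roughly $n^2$ training pairs are dependent. Later work refined the role of the regularizer and the dimension [4, 17], and treated false accept constraints [18] and tuples with many negative examples [6, 12]. These analyses either assume independent tuples or obtain the rate of $O(n)$ independent ones. At best, this approach controls the probability of one wrong comparison up to $D/n$, where $D$ measures the size of the model. A guarantee against $N$ rival classes then costs $DN$ training classes. This leaves open whether the $n^2$ pairs are worth more than $n$ independent pairs. The link between a learned metric and the resulting classifier is also listed as open in [3].

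In this paper, we show that for unseen classes the answer is decided by the margin ratio $\lambda$ of squared distances. Table 1 summarizes the result.

Table 1: Number of training classes that is necessary and sufficient, up to logarithmic factors, when $\ln N\lesssim D\le N$ (Theorems 4 and 5).

| Task | $1<\lambda<2$ | $\lambda>2$ |
|---|---|---|
| Recognition against $N$ unseen classes | $DN$ | $\sqrt{DN}$ |
| Verification at false accept rate of order $1/N$ | $DN$ | $D\sqrt N$ |

Once distances are separated by a factor above $\sqrt2$, the plain nearest neighbor rule behaves as if all $n^2$ training comparisons were independent. A larger constant margin brings no further gain in order. We know of no earlier distribution-free bound for this rule with a learned metric that is nontrivial for $n<N$.

The transition is caused by hubs, that is, points that are close to many queries [15]. A hub can be too rare to appear in training and still spoil a large gallery. In Euclidean space, however, many pairs of points in a common ball are within about $\sqrt2$ radii of each other, by the averaging argument behind Rankin's bound [16]. Above that margin, an unseen hub therefore forces margin violations among the queries themselves, and the training set does reveal those.

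Some related results concern a fixed embedding. In that setting, Dai et al. [5] estimate the effective number of independent comparisons, and Khazem [11] gives distribution-free control of false accepts. Our concentration step is a uniform analogue of Janson's lower tail inequality [7]. It uses Maurey's inequality [13] and a passage to subgraphs of small degree that is familiar from graph privacy [10]. Our complexity bound uses a random projection argument from [1], which was sharpened for independent triplets in [2].

## 2 Regularized Distance Metric Learning for Unseen Classes

A class is a distribution on $\{x\in\mathbb R^d:|x|_2\le R\}$. Classes are drawn independently from an unknown population. Two independent examples from one random class form a pair $z=(x,x')$, which we call a query and its mate. Let $P$ be the law of $z$ and $\mu$ the law of $x$. The training set $\mathcal D=\{z_1,\dots,z_n\}$ consists of $n\ge2$ independent pairs. As in [8], we write $|v|_A^2=v^\top Av$ and constrain the trace:
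$$\mathcal A=\{A\succeq0:\operatorname{tr}(A)\le\eta\},\qquad D=\min(d,\eta R^2).$$
We allow $\eta=\infty$ and assume $D\ge1$.

Let $z\sim P$ and distractors $u,u_1,\dots,u_N\sim\mu$ be independent. The recognition error, and the verification cost at threshold $\tau$, are
$$\operatorname{err}_N(A)=\Pr\big(|x-u_j|_A\le|x-x'|_A\text{ for some }j\le N\big),$$
$$\operatorname{ver}_N(A,\tau)=\Pr(|x-x'|_A>\tau)+N\Pr(|x-u|_A\le\tau).$$
Ties count as errors. Breaking them at random changes $\operatorname{err}_N$ by at most a factor of two.

Fix $\lambda>1$. We say that $u$ *violates the margin* of $z$ if
$$|x-u|_A^2\le\lambda|x-x'|_A^2+1.\tag{1}$$
The usual triplet margin [20] corresponds to $\lambda=1$. The margin losses for the two tasks are
$$I^{\rm rec}(A)=N\Pr(u\text{ violates the margin of }z),$$
$$I^{\rm ver}(A)=\Pr(|x-x'|^2_A>1)+N\Pr(|x-u|_A^2\le\lambda).$$
Their empirical versions $I^{\rm rec}_{\mathcal D}$ and $I^{\rm ver}_{\mathcal D}$ average over the $n(n-1)$ choices $(z,u)=(z_i,x_j)$ with $i\ne j$. The hinge loss of [8] places the two verification levels at $1\mp b$. In that notation $\lambda=(1+b)/(1-b)$, and the critical margin is $b=1/3$.

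For either task, call the population *separable* if some $A\in\mathcal A$ has margin loss at most $1/100$. Let $n^{\rm rec}$ be the least $n$ for which some algorithm returns $A\succeq0$ with $\mathbb E\operatorname{err}_N(A)\le1/20$ on every separable population. Define $n^{\rm ver}$ in the same way, with the algorithm also choosing $\tau$. Algorithms may be randomized, and their output need not obey the trace constraint.

Below, $C$ denotes positive constants that depend only on $\lambda$ and, where it appears, $\epsilon$. We make the usual measurability assumptions on suprema.

## 3 Generalization Error

We first derive a bound for any family of Euclidean embeddings of given complexity. We then bound the complexity of $\mathcal A$.

### 3.1 Generalization Error Bound for Given Complexity

In this subsection, $A$ may index any family of maps $f_A$ into a separable Hilbert space, and $|x-u|_A$ stands for $|f_A(x)-f_A(u)|$. For a matrix we have $f_A(x)=A^{1/2}x$.

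A *relation* is a function $h(z,\tilde z)\in\{0,1\}$. On a list of pairs, it defines a directed graph with an edge $i\to j$ whenever $i\ne j$ and $h(z_i,z_j)=1$. A family of nested relations $h_A\le\bar h_A$ has *complexity* $K$ if the following holds. For every list of $2n$ pairs, there is a set of at most $e^K$ directed graphs such that, for each $A$, one of them lies between the graphs of $h_A$ and $\bar h_A$.

Fix $1\le m<n$. Let $k_i$ be the out-degree of $i$ in the graph of $\bar h_A$ on $\mathcal D$, and put
$$\hat e_m(A)=\frac1n\sum_{i=1}^n\psi(k_i),\qquad\psi(k)=1-\binom{n-1-k}{m}\Big/\binom{n-1}{m}.$$
Here $\psi(k)$ is the probability that a random $m$-subset of $n-1$ items meets $k$ given items. In particular,
$$\psi(0)=0,\qquad0\le\psi(k+1)-\psi(k)\le m/(n-1).\tag{2}$$
When $\bar h_A$ is the relation (1) with $u=\tilde x$, the quantity $\hat e_m(A)$ is the training margin error with $m$ distractors taken from the training set itself.

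For a measurable function $w(z,\tilde z)\in[0,1]$, define
$$q_w(z)=\mathbb E_{\tilde z}\,w(z,\tilde z),\qquad e_m(w)=\mathbb E\big[1-(1-q_w(z))^m\big].$$
The *out-degree* of $w$ is $\sup_zq_w(z)$, and its *in-degree* is $\sup_{\tilde z}\mathbb E_zw(z,\tilde z)$. We will use the elementary inequality
$$1-(1-q)^m\ge\frac{mq}{1+mq}.\tag{3}$$

The first lemma says that the training set detects every part of $h_A$ that has no hubs. There is no charge for the choice of that part.

**Lemma 1.** *Let $h_A\le\bar h_A$ have complexity $K$. Fix $\Delta\ge1/m$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, for every $A$ and every $0\le w\le h_A$ of in-degree at most $\Delta$,*
$$(1-\epsilon)\,e_m(w)\le\hat e_m(A)+\frac{56\,m\Delta\,(K+\ln(1/\delta))}{\epsilon^2n}.$$

The proof is in Appendix A. Now attach to each pair a radius $r(z)\ge0$ and a ball $B(z)=\{u:|x-u|_A\le r(z)\}$. For $t\ge1$, let
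$$h_A(z,\tilde z)=\mathbf 1\big[|x-\tilde x|_A\le t\,r(z)\big].\tag{4}$$
The next lemma is where the value $\sqrt2$ enters.

**Lemma 2.** *Let $t>\sqrt2$ and $\rho=1/2-1/t^2$. If the balls $B(z)$ with $z\in S$ have a common point, then*
$$\int_S\int_Sh_A(z,\tilde z)\,dP(z)\,dP(\tilde z)\ge\rho\,P(S)^2.$$

*Proof.* Assume $P(S)>0$, and let $u$ be the common point. Put $y=(f_A(x)-f_A(u))/r(z)$, with $y=0$ if $r(z)=0$. Then $|y|\le1$. Draw $z,\tilde z$ independently from $P$ conditioned on $S$, and write $r,\tilde r$ for their radii.

Call $z,\tilde z$ far if $|x-\tilde x|_A>t\max(r,\tilde r)$. In that case both radii are positive by the triangle inequality, and
$$2r\tilde r\langle y,\tilde y\rangle=|x-u|_A^2+|\tilde x-u|_A^2-|x-\tilde x|_A^2\le(2-t^2)\max(r,\tilde r)^2\le(2-t^2)r\tilde r.$$
In every case $\langle y,\tilde y\rangle\le1$. Therefore
$$0\le|\mathbb Ey|^2=\mathbb E\langle y,\tilde y\rangle\le1-(t^2/2)\Pr(\text{far}).$$
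So with probability at least $1-2/t^2$, one of $h_A(z,\tilde z)$ and $h_A(\tilde z,z)$ equals one. These two events are equally likely. $\square$

For recognition we take $r(z)=|x-x'|_A$. Then $\operatorname{err}_m(A)=e_m(w_0)$, where $w_0(z,\tilde z)=\mathbf 1[\tilde x\in B(z)]$. The in-degree of $w_0$ can be of order one, in which case Lemma 1 loses a factor of $m$. The following lemma removes this loss. It replaces the edges that enter a hub by edges among the queries that the hub affects.

We may assume that $P$ has no atoms. To arrange this, attach to each pair an independent uniform number that the relations ignore.

**Lemma 3.** *Let $t>\sqrt2$, $r(z)=|x-x'|_A$ and $\epsilon\in(0,1)$. For every $A$ there is $0\le w\le h_A$ with in-degree at most $8/(\rho\epsilon^2m)$ and $e_m(w)\ge(1-\epsilon)\operatorname{err}_m(A)$.*

*Proof.* Let $p=4/(\rho\epsilon^2m)$, and start with $T$ equal to the set of all pairs. As long as some point $u$ satisfies $P\{z\in T:u\in B(z)\}\ge p$, choose a subset of this set with mass exactly $p$ and remove it from $T$. This stops after at most $1/p$ steps. Let $S_1,S_2,\dots$ be the removed sets, and define
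$$w(z,\tilde z)=\begin{cases}w_0(z,\tilde z)&z\in T,\\ h_A(z,\tilde z)\,\mathbf 1[\tilde z\in S_l]&z\in S_l.\end{cases}$$
Clearly $w\le h_A$. The first case contributes less than $p$ to the in-degree, because the process has stopped. The second contributes at most $p$, because the sets $S_l$ are disjoint.

The set $T$ contributes equally to $e_m(w)$ and to $\operatorname{err}_m(A)$. Each $S_l$ contributes at most $p$ to $\operatorname{err}_m(A)$, so it suffices to show that it contributes at least $(1-\epsilon)p$ to $e_m(w)$.

Let $S=\{z\in S_l:q_w(z)\le2/(\epsilon m)\}$. By Lemma 2,
$$\rho P(S)^2\le\int_Sq_w\,dP\le\frac{2P(S)}{\epsilon m},$$
and hence $P(S)\le\epsilon p/2$. On $S_l\setminus S$, inequality (3) gives $1-(1-q_w)^m\ge1-\epsilon/2$. The contribution of $S_l$ is thus at least $(1-\epsilon/2)^2p\ge(1-\epsilon)p$. $\square$

Applying Lemma 1 to the function from Lemma 3 gives the general bound.

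**Theorem 1.** *Let $h_A$ be the relation (4) with $t>\sqrt2$ and $r(z)=|x-x'|_A$, and let $h_A\le\bar h_A$ have complexity $K$. Fix $1\le m<n$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every $A$ satisfies*
$$(1-\epsilon)^2\operatorname{err}_m(A)\le\hat e_m(A)+\frac{448\,(K+\ln(1/\delta))}{\rho\,\epsilon^4\,n}.$$

The last term does not depend on the gallery size $m$. The theorem also covers nonlinear embeddings. If the relations $h_A$ have VC dimension $V$, one can take $\bar h_A=h_A$ and $K=O(V\ln n)$.

### 3.2 Generalization Error under a Trace Constraint

We return to the matrices in $\mathcal A$. The following lemma, proved in Appendix B, bounds their complexity.

**Lemma 4.** *Fix $s,t\ge0$ with $st=0$, and $\gamma\in(0,1)$. Let $(u_i,v_i)$, $i\le M$, be $M\ge2$ pairs of vectors of norm at most $2R$. There is a family of at most $\exp(C_{t,\gamma}D\ln^2M)$ sets such that, for each $A\in\mathcal A$, some set $S$ in the family satisfies*
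$$\{i:|u_i|_A\le t|v_i|_A+s\}\subseteq S\subseteq\{i:|u_i|_A\le(1+\gamma)(t|v_i|_A+s)+\gamma\}.$$

Write $K_\delta=D\ln^2n+\ln(1/\delta)$.

**Theorem 2 (recognition).** *Fix $\lambda>1$, $1\le m<n$ and $\epsilon,\delta\in(0,1)$. Let $\hat e_m$ be the training error for the margin (1). With probability at least $1-\delta$, for all $A\in\mathcal A$ and all $N\ge m$,*
$$\operatorname{err}_N(A)\le(1+\epsilon)\frac Nm\,\hat e_m(A)+\begin{cases}CNK_\delta/(mn)&\lambda>2,\\ CNK_\delta/n&\lambda\le2.\end{cases}$$

*Proof.* Choose $t\in(\sqrt2,\sqrt\lambda)$ if $\lambda>2$, and $t=1$ otherwise. Choose $\gamma>0$ with $(1+\gamma)^2t^2/\lambda+\gamma^2\le1$. By Cauchy–Schwarz, $((1+\gamma)tr+\gamma)^2\le\lambda r^2+1$ for all $r\ge0$.

Apply Lemma 4 with $s=0$ to the vector pairs $(x_i-x_j,x_i-x_i')$. It shows that the relations (4) and (1) have complexity $CD\ln^2n$. For $N=m$ and $\lambda>2$, the claim now follows from Theorem 1 after rescaling $\epsilon$. For $N=m$ and $\lambda\le2$, it follows from Lemma 1 with $w=w_0$ and $\Delta=1$. Finally, $\operatorname{err}_N\le(N/m)\operatorname{err}_m$ by Bernoulli's inequality. $\square$

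**Theorem 3 (verification).** *For every $\lambda>1$ there is $\tau\in(1,\sqrt\lambda)$ with the following property. Fix $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, for all $A\in\mathcal A$ and all $N\ge1$,*
$$\operatorname{ver}_N(A,\tau)\le(1+\epsilon)I_{\mathcal D}^{\rm ver}(A)+\begin{cases}CK_\delta/n+CN(K_\delta/n)^2&\lambda>2,\\ CNK_\delta/n&\lambda\le2.\end{cases}$$

*Proof.* It suffices to obtain the factor $1+O(\epsilon)$ for $\epsilon\le1/2$. Choose $\tau>1$ and $t$ with $t\tau<\sqrt\lambda$, where $t>\sqrt2$ if $\lambda>2$ and $t=1$ otherwise. Consider the two nested families
$$\mathbf 1[|x-x'|_A>\tau]\le\mathbf 1[|x-x'|_A>1],\qquad h_A=\mathbf 1[|x-\tilde x|_A\le t\tau]\le\bar h_A=\mathbf 1[|x-\tilde x|_A^2\le\lambda].$$
Both have complexity $CD\ln^2n$ by the constant-threshold case of Lemma 4, taking complements for the first.

Lemma 1 with $m=\Delta=1$ bounds each of the two probabilities in $\operatorname{ver}_N$ by $(1-\epsilon)^{-1}$ times the corresponding empirical frequency, plus $CK_\delta/n$. This settles the case $\lambda\le2$. It remains to improve the bound on false accepts when $\lambda>2$.

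Let $F$ be the average of $\bar h_A(z_i,z_j)$ over $i\ne j$. By (2), $\hat e_m(A)\le mF$. Apply Lemma 1 to $h_A\le\bar h_A$ with $\Delta=1/m$, for all $m<n$ at once. The cost of the union bound is absorbed in $CK_\delta$. On the resulting event, every $0\le w\le h_A$ whose in-degree and out-degree are at most some $p\ge1/n$ satisfies
$$\mathbb Ew\le(1-\epsilon)^{-2}F+CpK_\delta/n.\tag{5}$$
To see this, take $m=\max(1,\lfloor\epsilon/p\rfloor)<n$. The in-degree of $w$ is at most $1/m$, and $1/m\le2p/\epsilon$. Also $e_m(w)\ge(1-\epsilon)m\,\mathbb Ew$, trivially for $m=1$ and by (3) otherwise. Dividing the bound of Lemma 1 by $(1-\epsilon)^2m$ gives (5).

Now fix a point $u$. Let $S=\{z:|x-u|_A\le\tau\}$ and $p=P(S)$. If $p\ge1/n$, apply (5) to the restriction of $h_A$ to $S\times S$. Lemma 2 with $r\equiv\tau$ then yields
$$\rho p^2\le4F+CpK_\delta/n.$$
Hence every ball of radius $\tau$ has mass at most $p_0=C(\sqrt F+K_\delta/n)$, where we take $C$ large enough that $p_0\ge1/n$.

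We can therefore apply (5) again, this time to $w=\mathbf 1[|x-\tilde x|_A\le\tau]$ with $p=p_0$. This gives
$$\Pr(|x-\tilde x|_A\le\tau)\le(1-\epsilon)^{-2}F+C\Big(\sqrt F+\frac{K_\delta}n\Big)\frac{K_\delta}n\le(1+O(\epsilon))F+C\frac{K_\delta^2}{n^2}.\qquad\square$$

**Remark.** Theorems 2 and 3 do not assume separability. Let $\lambda>2$ and $m=N<n$. Then $\hat e_N(A)$ is an unbiased estimate of the probability that one of $N$ distractors violates the margin. Its minimizer therefore has expected error at most $1+\epsilon$ times the best such probability in $\mathcal A$, plus $CD\ln^2n/n$. So $N+\tilde O(D)$ classes give any fixed excess error on an arbitrary population, whereas Theorem 5 shows that order $DN$ is necessary for $\lambda<2$.

The bounds also apply to $k$-NN with $l\ge k$ gallery examples per class, since a union bound shows that its error is at most $l^2\operatorname{err}_N(A)$.

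## 4 Algorithm

The bounds above are uniform in $A$, so it is enough to minimize a training loss. Let $g$ be a loss function with $g(s)\ge\mathbf 1[s\le0]$.

**Algorithm 1** Metric learning from all triplets

1. INPUT: training set $\mathcal D$, margin ratio $\lambda$, trace bound $\eta$, gallery size $N$.
2. Form the objective
$$J_{\mathcal D}(A)=\frac N{n(n-1)}\sum_{i\ne j}g\big(|x_i-x_j|_A^2-\lambda|x_i-x_i'|_A^2-1\big).$$
3. Return $A_{\mathcal D}\in\mathcal A$ that minimizes $J_{\mathcal D}$ to within $1/n$.

Let $J(A)=\mathbb EJ_{\mathcal D}(A)$. For the indicator loss, $J=I^{\rm rec}$. For the hinge loss $g(s)=\max(0,1-s)$, step 3 is a semidefinite program.

**Theorem 4.** *The output of Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}_N(A_{\mathcal D})\le2\inf_{A\in\mathcal A}J(A)+CD\ln^2n\cdot\begin{cases}1/n+N/n^2&\lambda>2,\\ N/n&1<\lambda\le2.\end{cases}$$
*If $N\ge2$ and $D\le N$, then $n^{\rm rec}$ and $n^{\rm ver}$ are at most $C\ln^2N$ times the entries of Table 1.*

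*Proof.* Use Theorem 2 with $m=\min(N,n-1)$ and $\epsilon=1/2$. By (2), $(N/m)\hat e_m\le J_{\mathcal D}$. Integrating the tail bound over $\delta$ replaces $K_\delta$ by $CD\ln^2n$. Since $\mathbb EJ_{\mathcal D}(A_{\mathcal D})\le\inf J+1/n$, the first claim follows.

For $n^{\rm rec}$, take the indicator loss, so that $2\inf J\le1/50$ on separable populations. For $n^{\rm ver}$, minimize $I^{\rm ver}_{\mathcal D}$ and integrate Theorem 3 in the same way. In all four cases, the stated sample size makes the remaining terms at most $3/100$. $\square$

## 5 Lower Bounds

We now show that every entry of Table 1 is necessary.

**Theorem 5.** *For every $\lambda>1$ there is $C$ such that, whenever $N\ge C$ and $C\ln N\le D\le N$:*

*(a) if $\lambda<2$, then $n^{\rm rec}\ge DN/C$ and $n^{\rm ver}\ge DN/C$;*

*(b) $n^{\rm ver}\ge D\sqrt N/C$;*

*(c) $n^{\rm rec}\ge\sqrt{DN/\ln N}\,/C$.*

*These bounds hold even if the algorithm may output an arbitrary seminorm on $\mathbb R^d$.*

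We use two constructions. Each lies in the ball of radius $2$ in $\mathbb R^{d_0}$ and is separated by a matrix of operator norm at most some $C_0=C_0(\lambda)\ge1$. Take $d_0=\lfloor D/(4C_0)\rfloor$. Scaling the data by $R/2$ and the matrix by $4/R^2$ then satisfies the constraints of Section 2.

We call an event *typical* if it fails with probability at most $N^{-3}$. We use the standard concentration bound for a uniform unit vector $\theta\in\mathbb R^\ell$ and a fixed orthogonal projector $\Pi$ of rank at most $k$:
$$\Pr\big(|\Pi\theta|_2>\sqrt{k/\ell}+\gamma\big)\le2e^{-c\gamma^2\ell},\tag{6}$$
where $c>0$ is an absolute constant. The case $k=1$ controls inner products.

### 5.1 Construction (I): Rare Hubs

The following symmetry argument applies to every seminorm $\|\cdot\|$.

**Lemma 5.** *Let the joint law of the random vectors $y,y'$ be invariant under orthogonal maps. Then, for every $\tau$,*
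$$\Pr(\|y\|\le\|y'\|)\ge\tfrac12\Pr(|y|_2\le|y'|_2),$$
$$\Pr(\|y\|\le\tau)\ge\Pr(\|y'\|\le\tau)-\Pr(|y|_2>|y'|_2).$$

*Proof.* Replace $(y,y')$ by $(Qy,Qy')$, where $Q$ is an independent uniform orthogonal matrix. Condition on values of $y,y'$ with $|y|_2\le|y'|_2$. The case $y=0$ is trivial. Otherwise some orthogonal map swaps the directions of $y$ and $y'$, so the directions of $Qy$ and $Qy'$ are exchangeable. Both claims follow from homogeneity. $\square$

*Proof of Theorem 5(a) and (b).* If $\lambda<2$, fix $s\in(1,\sqrt{2/\lambda})$ and $\nu=\min(s/4,(s-1)/2)$. Otherwise fix $s=1/\sqrt\lambda$ and $\nu=s/4$. Put $W=16/\nu^2$. Since $\lambda s^2<2$, we can fix $\gamma\in(0,\nu/12]$ so small that
$$a=(s+\gamma)^2+36W\gamma^2\quad\text{and}\quad a'=(\sqrt2-\gamma)^2\quad\text{satisfy}\quad\lambda a<a'.$$
Let $k=\lfloor\gamma^2d_0\rfloor$. Set $\pi=10/N$ for part (a) and $\pi=N^{-1/2}$ for part (b). All vectors denoted by $\theta$ below are independent uniform unit vectors in $\mathbb R^{d_0}$. There are two kinds of classes.

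- With probability $1-\pi$, a class is *ordinary*. It has a fresh center $\sqrt{1-s^2/2}\,\theta$, and each of its examples adds fresh noise $(s/\sqrt2)\theta'$ to the center.
- With probability $\pi/k$ for each $l\le k$, a class is the point mass at the *hub* $v_l=\nu\theta_l$. The hub positions are drawn once and are unknown to the algorithm.

*Separability.* Call the positions good if $|\theta_l-\theta_{l'}|_2\ge1$ for all $l\ne l'$. This is typical by (6). Fix good positions, let $\Pi$ project onto their span, and put $A_0=I+W\Pi$.

Let $(x,x')$ be an ordinary pair and $u$ an independent ordinary example. By (6), it is typical that $|x|_2$, $|x-x'|_2$ and $|x-u|_2$ are within $\gamma$ of $1$, $s$ and $\sqrt2$ respectively, and that $\Pi x$, $\Pi x'$ and $\Pi u$ have norm at most $3\gamma$. Then
$$|x-x'|^2_{A_0}\le a,\qquad|x-u|_{A_0}^2\ge a',\qquad|x-v_l|_{A_0}^2\ge W(\nu-3\gamma)^2\ge9>a'.$$
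Two different hubs have squared distance at least $W\nu^2=16>a'$, and a hub is at distance zero from its mate.

Thus, except with probability $\pi^2/k+O(N^{-3})$, a query is within squared distance $a$ of its mate and at squared distance at least $a'$ from a distractor. We have $N\pi^2/k\le1/k$, and $k$ is large. So $A_0/a$ separates the population for verification, and $2A_0/(a'-\lambda a)$ separates it for recognition.

*Failure of every algorithm.* Suppose that an algorithm meets the target $1/20$ with $n\le k/(100\pi)$. From now on, we also average over the hub positions. The loss never exceeds $N+1$ and good positions are typical, so the average loss is at most $0.06$.

A given hub occurs in $\mathcal D$ with probability at most $1/100$. Conditionally on not occurring, its position is uniform on its sphere and independent of the algorithm's output.

Consider recognition in part (a). With probability at least $1-\pi-e^{-10}-1/100\ge0.9$, the query is ordinary, the gallery contains a hub, and the first such hub $v$ is absent from $\mathcal D$. Conditionally on this event and on the output, the pair $(x-v,x-x')$ is invariant under orthogonal maps. Typically,
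$$|x-v|_2\le1+\gamma+\nu\le s-\gamma\le|x-x'|_2.\tag{7}$$
By Lemma 5, the average error exceeds $0.4$, which is a contradiction.

For verification, an average loss of at most $0.06$ forces the rule to accept an ordinary pair $(x,x')$ with probability at least $0.9$. In part (a), two independent examples consist of an ordinary example and a hub with probability at least $\pi$. By (7) and Lemma 5, such a pair is accepted with probability at least $0.9-0.01-N^{-3}\ge0.8$. The cost is at least $0.8N\pi=8$, again a contradiction.

In part (b), two independent examples are different hubs with probability $\pi^2(1-1/k)$. Both are absent from $\mathcal D$ with probability at least $0.98$, and their difference has length at most $2\nu\le s-\gamma$. Compare this difference with that of an independent ordinary pair. Lemma 5 shows that the two hubs are accepted with probability at least $0.8$. The cost is at least $0.8(1-1/k)$, a contradiction.

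In every case we need $n>k/(100\pi)$, and $k\ge D/C$. $\square$

### 5.2 Construction (II): Hidden Collisions

*Proof of Theorem 5(c).* Choose $\ell\ge10$ of order $\ln N$, large enough that two independent uniform unit vectors in $\mathbb R^\ell$ typically have distance at least $1$. Put
$$k=\lfloor d_0/(2\ell)\rfloor,\qquad M=\lfloor N/(20k)\rfloor,\qquad\zeta=1/(8\sqrt\lambda).$$
The assumptions give $k,M\ge1$. Take mutually orthogonal $\ell$-dimensional subspaces $E_{j,b}$, for $j\le k$ and $b\in\{0,1\}$. For each $j$, draw a hidden uniform bit $\omega_j$ and a hidden list of $M$ independent uniform unit vectors in $E_{j,\omega_j}$.

A class is generated as follows.

- Choose a type $(j,b)$ uniformly.
- Choose a unit vector $v\in E_{j,b}$. It is a uniform entry of list $j$ if $b=\omega_j$, and uniform on the sphere otherwise.
- Choose a uniform unit vector $v'\in E_{j,1-b}$.

With probability $1/2$, an example from this class is *clean* and equals $v+(\zeta/2)v'$. Otherwise it equals $v+(\zeta/2)v'+\zeta\theta$, where $\theta$ is a fresh uniform unit vector in $E_{j,b}$.

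*Separability.* Let $\Pi$ project onto $\bigoplus_jE_{j,1-\omega_j}$, which removes all list vectors. If the query has $b\ne\omega_j$, then $|\Pi(x-x')|_2\le2\zeta$, and typically $|\Pi(x-u)|_2\ge1-2\zeta\ge3/4$. If it has $b=\omega_j$, then $\Pi(x-x')=0$, and typically $|\Pi(x-u)|_2\ge\zeta/2$. Hence $A=(8/\zeta^2)\Pi$ typically satisfies
$$|x-u|_A^2\ge\lambda|x-x'|_A^2+2.$$
The population is therefore separable for all bits and lists.

*Failure of every algorithm.* For the output seminorm, let $\alpha_{j,b}=\Pr(\|\theta_{1-b}\|\le\|\theta_b\|)$, where $\theta_0\in E_{j,0}$ and $\theta_1\in E_{j,1}$ are independent uniform unit vectors. Then $\alpha_{j,0}+\alpha_{j,1}\ge1$.

With probability $1/(8k)$, the query has type $(j,\omega_j)$, is clean, and has a mate that is not clean. Given this, each distractor is clean and uses the same list entry with probability $1/(4kM)\ge5/N$. Such a distractor exists with probability at least $1-e^{-5}>0.99$.

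For the first such distractor $u$, the vector $x-u$ has length at most $\zeta$ and a uniform direction in $E_{j,1-\omega_j}$. The vector $x-x'$ has length $\zeta$ and an independent uniform direction in $E_{j,\omega_j}$. Therefore
$$\operatorname{err}_N\ge\frac{0.99}{8k}\sum_{j=1}^k\alpha_{j,\omega_j}.\tag{8}$$

Now average over the bits and lists, and fix $j$. Couple $\mathcal D$ with a training set in which every use of list $j$ is replaced by a fresh uniform vector. The law of this second set does not depend on $\omega_j$, so under it $\mathbb E\alpha_{j,\omega_j}\ge1/2$. The two sets can be made equal unless two training classes use the same entry of list $j$. That has probability at most
$$\binom n2\frac1{4k^2M}\le\frac{5n^2}{kN}.$$
If $n\le\sqrt{kN}/10$, it follows that $\mathbb E\alpha_{j,\omega_j}\ge0.45$ for every $j$. Then (8) gives an average error above $1/20$. Since $k\ge D/(C\ln N)$, the claim follows. $\square$

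**Remark.** In both recognition instances, the hinge loss of the separating matrix is bounded by $C$ and vanishes except with probability $O(N^{-2})$. The lower bounds therefore persist if separability is defined through the hinge loss. Under that definition, the semidefinite program in Algorithm 1 is optimal up to logarithmic factors.

## 6 Conclusion

We have determined, up to logarithmic factors, the number of training classes that a Mahalanobis metric needs for recognition and verification on unseen classes in high dimension. The answer changes at a distance ratio of $\sqrt2$. Below this ratio, rare hubs make the $n^2$ training comparisons worth no more than $n$ independent ones. Above it, they count in full for recognition, and about $\sqrt{DN}$ classes suffice for a gallery of size $N$. We have not determined the order at $\lambda=2$ or the exact logarithmic factors. The lower bounds concern rules based on a seminorm, and do not cover nonlinear embeddings or rules that rescale distances point by point.

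## Appendix A: Proof of Lemma 1

We use Maurey's inequality [13] in the following form. If $f:\mathbb R^n\to\mathbb R$ is convex and $\sigma$ is uniform on $\{0,1\}^n$, then
$$\mathbb E\exp\Big(\inf_{s\in\mathbb R^n}\big\{f(s)+\tfrac14|s-\sigma|_2^2\big\}\Big)\cdot\mathbb Ee^{-f(\sigma)}\le1.\tag{9}$$

*Proof.* Put $a=m/(n-1)\le1$ and $\kappa=\epsilon^2/(28m\Delta)$. For a directed graph $H$ on $\{1,\dots,n\}$ with degrees $\mathrm{out}_i$ and $\mathrm{in}_i$, let
$$\varphi(H)=\sum_i\psi(\mathrm{out}_i),\qquad c_i(H)=\psi(\mathrm{out}_i)+a\,\mathrm{in}_i.$$
By (2), deleting all edges that touch a vertex set $U$ lowers $\varphi(H)$ by at most $\sum_{i\in U}c_i(H)$. Define
$$\Phi(G)=\max_{H\subseteq G}\Big\{\varphi(H)-\kappa\sum_ic_i(H)^2\Big\}.$$
Neither $\varphi$ nor $\Phi$ decreases when edges are added.

*Step 1: a fixed graph.* Fix a directed graph on $\{1,\dots,n\}\times\{0,1\}$. For $\sigma\in\{0,1\}^n$, let $G_\sigma$ be the subgraph induced on the vertices $(i,\sigma_i)$, viewed as a graph on $\{1,\dots,n\}$. The function
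$$f(s)=\kappa\max_\sigma\max_{H\subseteq G_\sigma}\Big\{\varphi(H)-\sum_ic_i(H)(1-2\sigma_i)(s_i-\sigma_i)\Big\}$$
is a maximum of affine functions, so it is convex.

If $s\in\{0,1\}^n$, then $(1-2\sigma_i)(s_i-\sigma_i)=\mathbf 1[s_i\ne\sigma_i]$. Deleting the edges of $H$ at the vertices with $s_i\neq\sigma_i$ leaves a subgraph of $G_s$. Hence $f(s)\le\kappa\varphi(G_s)$.

For any $s\in\mathbb R^n$ and any $H\subseteq G_\sigma$, Cauchy–Schwarz gives
$$f(s)+\tfrac14|s-\sigma|_2^2\ge\kappa\varphi(H)-\kappa|c(H)|_2|s-\sigma|_2+\tfrac14|s-\sigma|_2^2\ge\kappa\varphi(H)-\kappa^2|c(H)|_2^2.$$
So the infimum in (9) is at least $\kappa\Phi(G_\sigma)$, and $\mathbb Ee^{\kappa\Phi(G_\sigma)}\,\mathbb Ee^{-\kappa\varphi(G_\sigma)}\le1$. The vector $1-\sigma$ is also uniform, so a second use of Cauchy–Schwarz yields
$$\mathbb E\exp\big(\tfrac\kappa2[\Phi(G_{1-\sigma})-\varphi(G_\sigma)]\big)\le1.\tag{10}$$

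*Step 2: all $A$ at once.* Let $\mathcal D'$ be an independent copy of $\mathcal D$, and let $G'_A$ be the graph of $h_A$ on $\mathcal D'$. Swapping the $i$-th elements of the two samples according to $\sigma_i$ preserves their joint law.

Condition on the $2n$ pairs. By monotonicity, the quantity $\Phi(G_A')-n\hat e_m(A)$ after swapping is at most $\Phi(G_{1-\sigma})-\varphi(G_\sigma)$ for one of at most $e^K$ fixed graphs. Summing (10) over these graphs, and applying Jensen's inequality to the expectation over $\mathcal D'$, gives
$$\mathbb E_{\mathcal D}\sup_A\exp\big(\tfrac\kappa2[\mathbb E_{\mathcal D'}\Phi(G'_A)-n\hat e_m(A)]\big)\le e^K.$$
By Markov's inequality, with probability at least $1-\delta$, every $A$ satisfies
$$\mathbb E_{\mathcal D'}\Phi(G'_A)\le n\hat e_m(A)+\tfrac2\kappa\big(K+\ln(1/\delta)\big).\tag{11}$$

*Step 3: a subgraph with small degrees.* Fix $A$ and $w$ as in the lemma. Whenever $q_w(z)>2/(\epsilon m)$, scale $w(z,\cdot)$ down so that its mean equals $2/(\epsilon m)$. Call the result $w'$, and put $e'=e_m(w')$. By (3),
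$$e'\ge(1-\epsilon/2)\,e_m(w),\qquad m\,\mathbb Ew'\le(1+2/\epsilon)e'\le3e'/\epsilon.$$

Given $\mathcal D'$, form $H\subseteq G'_A$ by including each edge independently, with probability equal to its value under $w'$. Conditionally on the $i$-th pair, the indicators of the edges leaving $i$ are i.i.d., so $\mathbb E\psi(\mathrm{out}_i)=e'$. Under the same conditioning, $\mathrm{in}_i$ is binomial with $n-1$ trials. Its success probability is at most $\Delta$ and has mean $\mathbb Ew'$. Therefore
$$a^2\,\mathbb E\,\mathrm{in}_i^2\le(a+m\Delta)\,m\,\mathbb Ew'\le6m\Delta e'/\epsilon.$$
Since $\psi^2\le\psi$, we obtain
$$\mathbb Ec_i(H)^2\le2e'+12m\Delta e'/\epsilon\le14m\Delta e'/\epsilon.$$
By the choice of $\kappa$,
$$\mathbb E_{\mathcal D'}\Phi(G'_A)\ge n(1-\epsilon/2)e'\ge n(1-\epsilon)e_m(w).$$
Together with (11), this proves the lemma. $\square$

## Appendix B: Proof of Lemma 4

*Proof.* Constants here depend on $t$ and $\gamma$. Let $Y$ be the set of the given vectors, and put $a=\sqrt{1+\gamma}$. Fix $A\in\mathcal A$. Let $G$ be a standard Gaussian $k\times d$ matrix with $k=\lceil C\ln M\rceil$, and set $L=\sqrt{a/k}\,GA^{1/2}$. By the Johnson–Lindenstrauss lemma [9], with probability greater than $1/2$,
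$$|y|_A\le|Ly|_2\le a|y|_A\quad\text{for all }y\in Y.$$
By Markov's inequality, $|L|_F^2\le4\operatorname{tr}(A)$ with probability at least $1/2$. Fix $L$ with both properties.

Suppose first that $D=d$. The set
$$S=\{i:|Lu_i|_2\le a(t|Lv_i|_2+s)\}$$
satisfies both inclusions. Because $st=0$, it is determined by the signs of $M$ quadratic polynomials in the $kd$ entries of $L$. By Warren's theorem [19], such polynomials have at most $(CM)^{kd}$ sign patterns. This is the argument of [1].

Suppose next that $D=\eta R^2$. We use the dual Sudakov inequality [14]. It states that, for any seminorm on a Euclidean space, the Euclidean ball of radius $r$ is covered by $\exp(Cr^2(\mathbb E\|G\|)^2/\alpha^2)$ seminorm balls of radius $\alpha$, where $G$ is a standard Gaussian vector.

Apply it to $k\times d$ matrices, with $\|L\|=\max_{y\in Y}|Ly|_2$, $r=2\sqrt\eta$ and $\alpha=\gamma/(2+2at)$. Gaussian concentration gives $\mathbb E\|G\|\le2R(\sqrt k+\sqrt{2\ln(2M)})$, so the cover has at most $\exp(C\eta R^2\ln M)$ centers. If $L'$ is a center with $\|L-L'\|\le\alpha$, then
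$$S=\{i:|L'u_i|_2\le a(t|L'v_i|_2+s)+\gamma/2\}$$
satisfies both inclusions. $\square$
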